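# EULER DISCRETIZATION OF STATE CONSTRAINED OPTIMAL CONTROL PROBLEMS WITH A SCALAR CONTROL APPEARING LINEARLY: A SIGN CRITERION AND THE SHARP ORDER 1/(2p)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the explicit Euler discretization, on equidistant grids, of nonlinear optimal control problems in which a scalar control appears linearly. State dependent control bounds, a first order state constraint and boundary conditions are admitted. The solution may have bang, singular and boundary arcs. We assume regularity conditions at a strict local minimizer, including the strengthened generalized Legendre–Clebsch condition. Convergence then depends on the sign of $K=-\lambda^\top g_xg$, where $g$ is the control vector field and $\lambda$ the adjoint. If $K>0$ at all singular and boundary times, the discrete controls have uniformly bounded variation and converge. Under a quadratic growth condition the order in $L^p$, $1\le p<\infty$, is $1/(2p)$. This order is exact whenever the control jumps at a singular time off the state boundary. If $K<0$ on part of a singular arc, the discrete optimal controls do not converge in $L^1$.

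*2020 Mathematics Subject Classification.* 49M25, 49K15, 49K40, 65L20.

*Key words and phrases.* Optimal control, Euler method, singular arcs, state constraints, bounded variation, error estimates.

## 1. Introduction

When the control enters an optimal control problem linearly, the solution typically consists of bang, singular and boundary arcs, with jumps between them. Direct discretizations sometimes reproduce such a control and sometimes fail on the singular arcs, compare [15]. We ask which of the two happens for Euler's method, and how large the error is.

For continuous controls and a Hamiltonian that is strongly convex in the control, error estimates are due to Malanowski et al. [13] for mixed constraints, and to Dontchev and Hager [8] and Bonnans and Festa [5] for pure state constraints. Bang-bang controls are treated by Veliov [17], Alt et al. [1, 2], and Osmolovskii and Veliov [16]. Their hypotheses rule out singular arcs.

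Gerdts and Kunkel [10] obtain the order $1/p$ in $L^p$ for controls of bounded variation. They assume that the linearized discrete optimality systems are uniformly invertible. They point out that this excludes pure state constraints and need not hold for controls appearing linearly, and they ask for hypotheses on the continuous solution instead.

The closest result on singular arcs is due to Felgenhauer [9]. She proves the order one in $L^1$ for a discretization of the optimality system of semilinear bang-singular-bang problems. There the control vector field does not depend on the state. We shall see that such a dependence changes the answer.

**Problem 1.** Let $T=[0,t_f]$. Let $f,g:\mathbb R\times\mathbb R^n\to\mathbb R^n$, $c:\mathbb R\times\mathbb R^n\to\mathbb R$, $J:\mathbb R^{2n}\to\mathbb R$ and $\psi:\mathbb R^{2n}\to\mathbb R^{m}$ be of class $C^4$. Minimize $J(x(0),x(t_f))$ over $x\in W^{1,\infty}(T,\mathbb R^n)$ and $u\in L^\infty(T,\mathbb R)$ subject to
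$$x'=F(t,x,u):=f(t,x)+u\,g(t,x),\qquad |u|\le1,\qquad c(t,x)\le0,\qquad \psi(x(0),x(t_f))=0 .$$

Mixed constraints $\alpha(t,x)\le \tilde u\le\beta(t,x)$ with $C^4$ functions $\alpha<\beta$ are included. The substitution $2\tilde u=\alpha+\beta+(\beta-\alpha)u$ reduces them to $|u|\le 1$ and commutes with Euler's method.

Let $\lambda$ be the adjoint of a strict local minimizer, and put $K=-\lambda^\top g_xg$. Under the regularity assumptions (A1)–(A4) of Section 2, which concern only the continuous solution, we prove the following for equidistant grids.

- If $K>0$ at all singular and boundary times, the total variations of the discrete controls are bounded (Theorem 4.3). Bounded variation of the optimal control is a consequence. The number of arcs is not assumed to be finite.
- If the quadratic growth condition (A5) holds as well, the error is $O(h^{1/(2p)})$ in $L^p$. A matching lower bound holds for every such problem whose control jumps at a singular time off the state boundary (Theorem 4.6).
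- On compact intervals off the state boundary where $K<0$, all but a bounded number of the discrete optimal control values are $\pm1$. A singular control is then not approximated in $L^1$ (Theorem 4.7).

Implicit Euler obeys the same criterion with the opposite sign. Section 5 shows that explicit Euler fails on a standard fishery model, whereas implicit Euler has the exact order $1/(2p)$.

The quantity $K$ is suggested by a modified equation argument. An Euler step omits the term $\frac12h^2u^2g_xg$, which formally adds $\frac h2\int Ku^2\,dt$ to the cost. Our proofs work with the discrete switching function instead. They use Goh's integrated control variable [11] and a discrete form of the familiar application of Rolle's theorem to switching functions. The passage from a variation bound to the order $1/2$ in $L^1$ parallels Kuznetsov's estimate for conservation laws [12].

Throughout, $C$ and $\varepsilon$ denote large and small positive constants that do not depend on $h$, and $h$ is sufficiently small. Sections 2 and 3 treat the continuous and the discrete optimality conditions. Section 4 contains the main results and Section 5 the example. An approximation lemma is proved in Appendix A.

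## 2. The continuous problem

We use the following functions of $(t,x,\lambda)$:
$$q=f_xg-g_xf-g_t,\qquad \sigma=\lambda^\top g,\qquad w=\lambda^\top q,\qquad K=-\lambda^\top g_xg,$$
$$P=\lambda^\top(q_t+q_xf-f_xq),\qquad R=\lambda^\top(q_xg-g_xq),\qquad a=c_t+c_xf,\qquad b=c_xg .$$
Where they are defined, $u^s=-P/R$ is the singular control and $u^c=-a/b$ is the boundary control.

Let $(x_*,u_*)$ be feasible, with contact set $B=\{t\in T: c(t,x_*(t))=0\}$. We assume:

**(A1) Strict optimality.** For some $r>0$, the pair $(x_*,u_*)$ is the only minimizer among the feasible pairs with $\|x-x_*\|_\infty\le r$.

**(A2) First order constraint.** We have $0,t_f\notin B$, and $|a|<|b|$ on $B$.

Near $B$, the controls $1$ and $-1$ therefore move $c$ in opposite directions with speed at least $\varepsilon$. Replacing $(u,g)$ by $(-u,-g)$ reverses the sign of $b$ and preserves $K$ and $R$. In arguments near a single contact time we always take $b>0$.

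By the minimum principle [18, Ch. 9] there is a *multiplier*. This is a nonzero triple $(\ell,\nu,\mu)$, with $\ell\ge0$, $\nu\in\mathbb R^m$ and a measure $\mu\ge0$ on $B$, together with an adjoint $\lambda$, such that
$$-d\lambda=F_x^\top\lambda\,dt+c_x^\top d\mu,\qquad \lambda(0)=-\Gamma_{x_0}^\top,\qquad\lambda(t_f)=\Gamma_{x_f}^\top,\tag{1}$$
$$u_*=-\operatorname{sign}\sigma\quad\text{a.e. on }\{\sigma\ne0\}.\tag{2}$$
Here $\Gamma=\ell J+\nu^\top\psi$. The next lemma is essentially known, compare Maurer [14].

**Lemma 2.1.** *For every multiplier, $d\mu=\eta\,dt$ with $\eta\in L^\infty$. Moreover, $\sigma=0$ and $bw\le0$ on $B$.*

*Proof.* Equation (1) gives $d\sigma=-w\,dt-b\,d\mu$. Let $\tau\in B$. If $\sigma<0$ just after $\tau$, then $u_*=1$ there and the state constraint is violated. Hence $\sigma(\tau+)\ge0$, and likewise $\sigma(\tau-)\le0$. The jump of $\sigma$ equals $-b\mu(\{\tau\})\le0$. So there is no atom, and $\sigma(\tau)=0$. If $w(\tau)>0$, we would again have $\sigma<0$ just after $\tau$.

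For nearby contact times $\tau<\tau'$ we obtain $\int_\tau^{\tau'}b\,d\mu=-\int_\tau^{\tau'}w\,dt\le C(\tau'-\tau)$. Thus $\mu$ has a bounded density. $\square$

Differentiation now yields
$$\sigma'=-w-b\eta,\qquad w'=P+Ru-(c_xq)\,\eta,\qquad c'=a+bu .\tag{3}$$

Let $Z$ be the set of times that have no neighborhood on which $u_*=1$ a.e., and none on which $u_*=-1$ a.e. Then $B\subset Z$, and $\sigma=0$ on $Z$ for every multiplier.

**(A3) Controllability, in dual form.** Suppose that $(\lambda,\eta,\nu)$ solves (1) with $\ell=0$ and $d\mu=\eta\,dt$, where $\eta\in L^\infty$ has arbitrary sign and vanishes off $B$. If $\lambda^\top g=0$ on $Z$, then $\nu=0$.

For such a triple, $b\eta=-\lambda^\top q$ a.e. on $B$, so $\lambda$ solves a homogeneous linear differential equation. Hence $\nu=0$ implies $\lambda=0$ and $\eta=0$. For the same reason, (A3) is automatic if the initial state is fixed and the final state is free.

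Assumptions (A1)–(A3) are in force from now on. They imply that every multiplier has $\ell>0$, and that there is exactly one with $\ell=1$. We denote it by $(\lambda_*,\eta_*,\nu_*)$. Functions evaluated along it carry the index $*$, which we omit on coefficients such as $K,R,b,g$. The set of *singular times* is
$$\Sigma=\{t\in T:\sigma_*(t)=w_*(t)=0\}.$$
It contains the closure of every singular arc, that is, of every interval off $B$ on which $|u_*|<1$.

Two further assumptions are used where stated.

**(A4) Legendre–Clebsch condition and transversality.** We have $R>0$ on $\Sigma$, and $u^s\ne u^c$ on $\Sigma\cap B$.

**(A5) Quadratic growth.** Every feasible pair with $|x(0)-x_*(0)|+\|u-u_*\|_1$ sufficiently small satisfies
$$J(x(0),x(t_f))-J_*\ge\varepsilon\big(|x(0)-x_*(0)|^2+|Y(t_f)|^2+\|Y\|_2^2\big),\qquad Y(t)=\int_0^t(u-u_*)\,ds,$$
where $J_*=J(x_*(0),x_*(t_f))$.

This is the usual growth condition for singular problems. Under additional hypotheses on the arcs it is derived from the second variation in [3, 4]. It requires no growth in an $L^p$-norm of $u-u_*$.

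## 3. The discretized problem

Let $h=t_f/N$ and $t_k=kh$.

**Problem 2.** Minimize $J(x_0,x_N)$ subject to
$$x_{k+1}=x_k+hF(t_k,x_k,u_k),\qquad |u_k|\le1,\qquad c(t_k,x_k)\le0,\qquad\psi(x_0,x_N)=0 .$$

A node is *active* if $c(t_k,x_k)=0$. A feasible point is *stationary* if it satisfies the Fritz John conditions. Near $x_*$ the nodes $0$ and $N$ are inactive, and these conditions read
$$\lambda_k=\lambda_{k+1}+hF_x(t_k,x_k,u_k)^\top\lambda_{k+1}+h\eta_kc_x(t_k,x_k)^\top,\qquad\lambda_0=-\Gamma_{x_0}^\top,\quad\lambda_N=\Gamma_{x_f}^\top,\tag{4}$$
$$u_k=-\operatorname{sign}s_k\quad\text{if }\ s_k:=\lambda_{k+1}^\top g(t_k,x_k)\ne0 .\tag{5}$$
Here $\Gamma=\ell J+\nu_h^\top\psi$, the triple $(\ell,\nu_h,(\eta_k))$ is nonzero, $\ell\ge 0$, $\eta_k\ge0$, and $\eta_k=0$ at inactive nodes. Condition (5) implies
$$(s_k-s_{k-1})(u_k-u_{k-1})\le0 .\tag{6}$$

Let $x_h,\lambda_h$ be the piecewise linear interpolants. Let $u_h,\eta_h$ equal $u_k,\eta_k$ on the cell $[t_k,t_{k+1})$. We write $w_h(t)=w(t,x_h(t),\lambda_h(t))$ and $w_k=w_h(t_k)$, and similarly for the other functions. From now on
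$$Y(t)=\int_0^t(u_h-u_*)\,ds .$$

**Definition 3.1.** An *approximating sequence* is a sequence of stationary points with $h\to0$, $\|x_h-x_*\|_\infty\le r$ and $J(x_0,x_N)\le J_*+Ch$.

**Lemma 3.2.** *Problem 2 has minimizers in the set $\|x_h-x_*\|_\infty\le r$. They are local minimizers of Problem 2 and form an approximating sequence. Every approximating sequence has the following properties, for every choice of multipliers.*

*(i) We have $\ell>0$. With the normalization $\ell=1$, which we adopt, $(x_h,\lambda_h)\to(x_*,\lambda_*)$ uniformly and $\nu_h\to\nu_*$. The pairs $(u_h,\eta_h)$ are bounded in $L^\infty$ and converge to $(u_*,\eta_*)$ in the weak-star sense.*

*(ii) At an active node $k$ with $b_k>0$,*
$$u_k\le u_k^c+Ch,\qquad u_{k-1}\ge u^c_{k-1}-Ch,\qquad -Ch\le s_{k-1}\le0\le s_k\le Ch .\tag{7}$$

*(iii) If (A5) holds and $u_h\to u_*$ in $L^1$, then*
$$|x_h(0)-x_*(0)|+|Y(t_f)|+\|Y\|_2\le C\sqrt h .\tag{8}$$

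*Proof.* See Appendix A. $\square$

We fix an approximating sequence. By (i), $x_h$ and $\lambda_h$ are Lipschitz uniformly in $h$.

**Lemma 3.3.** *The equations (3) hold for the discrete solution up to terms $O(h)$. There is a constant $C_0$ such that*
$$|\sigma_h(t)|>C_0h\quad\Longrightarrow\quad u_h(t)=-\operatorname{sign}\sigma_h(t)\ \text{ and }\ \eta_h(t)=0 .\tag{9}$$
*Furthermore,*
$$s_k=\sigma_k+h\big(K_ku_k-(\lambda^\top f_xg)_k-b_k\eta_k\big)+O(h^2),\tag{10}$$
$$s_k-s_{k-1}=h\big(-w_k-b_k\eta_k+K_k(u_k-u_{k-1})+hr_k\big),\qquad|r_k|\le C .\tag{11}$$
*If $\eta_k=0$, then $r_k=\Psi_h(z_k,u_{k-1},u_k)$ with $z_k=(t_k,x_k,\lambda_k)$. The functions $\Psi_h$ are bounded and Lipschitz on bounded sets, uniformly in $h$.*

*Proof.* The interpolants satisfy the state and adjoint equations up to $O(h)$, which gives the first assertion. Multiplying (4) by $g_k=g(t_k,x_k)$ gives (10). Then (9) follows from (5) and (7). For (11), insert (4) and the Euler step into
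$$s_k-s_{k-1}=(\lambda_{k+1}-\lambda_k)^\top g_k+\lambda_k^\top(g_k-g_{k-1}).$$
If $\eta_k=0$, solve (4) for $\lambda_{k+1}$ and the preceding Euler step for $x_{k-1}$. This makes $s_k-s_{k-1}$ a $C^3$ function of $(z_k,u_{k-1},u_k,h)$. Taylor's formula in $h$ leaves a remainder $h^2\Psi_h$ with $\Psi_h$ bounded in $C^1$. $\square$

The continuous solution also satisfies (9) almost everywhere. Arguments that use only (3) and (9) therefore apply to both solutions.

## 4. Convergence analysis

We first bound the variation of $u_h$ where the state constraint has no multiplier. Neighborhoods are intervals relative to $T$ and do not depend on $h$.

**Lemma 4.1.** *Let $\tau\notin\Sigma$, or let $R(\tau)>0$ and $K(\tau)>0$. Then $\tau$ has a neighborhood $V$ such that $\operatorname{Var}_A(u_h)\le C$ for every interval $A\subset V$ on which $\eta_h=0$.*

*Proof.* If $\sigma_*(\tau)\ne0$, then $u_h$ is constant near $\tau$. If $w_*(\tau)\ne0$, then $\sigma_h$ is monotone on $A$ with $|\sigma_h'|\ge\varepsilon$. The set $\{|\sigma_h|\le C_0h\}\cap A$ then meets a bounded number of cells, and $u_h$ is constant on either side of it.

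In the remaining case choose $V$ with $R_h,K_h\ge\varepsilon$. Consider a local maximum inside $A$,
$$u_{j-1}<u_j=\dots=u_{l-1}=\bar u>u_l ,$$
and put $W_k=w_k-h\Psi_h(z_k,\bar u,\bar u)$. By (6) and (11),
$$W_j\ge(K_j-Ch)(u_j-u_{j-1})>0,\qquad W_l\le(K_l-Ch)(u_l-u_{l-1})<0 .$$
So for some $k$ with $j\le k<l$,
$$0>W_{k+1}-W_k=h(P_k+R_k\bar u)+O(h^2).$$
Thus every local maximum is attained at an index $k$ with $u_k\le u_k^s+Ch$. In the same way, every local minimum is attained at an index $k'$ with $u_{k'}\ge u^s_{k'}-Ch$.

The functions $u_h^s$ are uniformly Lipschitz on $V$. For a maximum and an adjacent minimum we obtain
$$0<u_k-u_{k'}\le C|t_k-t_{k'}|+Ch\le C|t_k-t_{k'}| .$$
Summing, and adding the two monotone end pieces, gives $\operatorname{Var}_A(u_h)\le4+C|A|$. $\square$

**Lemma 4.2.** *Let (A4) hold, and let $\tau\in B$ with $K(\tau)>0$. Then $\tau$ has a neighborhood $V$ with the following properties. Here $I=B\cap V$, and $I_h$ is the convex hull of the active nodes in $V$.*

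*(i) The set $I$ is an interval.*

*(ii) All but at most $C$ nodes in $I_h$ are active.*

*(iii) The symmetric difference satisfies $|I\triangle I_h|\le C(\sqrt h+\|x_h-x_*\|_\infty)$.*

*Proof.* By Lemma 2.1, $w_*(\tau)\le0$. Put $\theta=w+\kappa\sigma-\rho c$, with constants chosen as follows. If $w_*(\tau)<0$, let $\kappa=\rho=0$. If $w_*(\tau)=0$, let $\kappa=-c_xq/b$ and $\rho=R/b>0$, evaluated at $\tau$.

In the second case, (3) shows that the coefficients of $u$ and $\eta$ in $\theta'$ vanish at $\tau$. The remaining term is $R(u^c-u^s)\ne0$. For small $V$, one of the following therefore holds for both solutions:
$$\theta\le-\varepsilon\ \text{ on }V,\qquad\text{or}\qquad\theta\text{ is monotone on }V\text{ with }|\theta'|\ge\varepsilon .\tag{12}$$

(i) Suppose that $(\alpha,\beta)$ is a component of $V\setminus B$ with $\alpha,\beta\in I$. At both ends $\sigma_*=0$ and $\theta_*\le0$. Hence $\theta_*<0$ in between, and there
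$$\sigma_*'-\kappa\sigma_*=-\theta_*-\rho c_*>0 .$$
So $e^{-\kappa t}\sigma_*$ increases strictly from zero to zero, which is impossible.

(ii) Put $\bar s_k=s_k-hK_k(u_k-u_k^c)$. By (11),
$$\bar s_k-\bar s_{k-1}=-h(w_k+b_k\eta_k)+O(h^2).$$
At an active node, (7) and $K>0$ give $\bar s_k\ge-Ch^2$ and $\bar s_{k-1}\le Ch^2$. Hence $w_k\le Ch$ and $\theta_k\le Ch$ at such a node.

Let $j<l$ be active nodes with $l>j+1$ and no active node between them. For $j<k<l$ we use $c_k\le0$ and $\sigma_k=\bar s_{k-1}+O(h)$ to get
$$\bar s_k-(1+\kappa h)\bar s_{k-1}\ge-h\theta_k-Ch^2 .$$
Multiply by $(1+\kappa h)^{-k}$, which lies between two positive constants, and sum. Since $\bar s_j\ge-Ch^2$ and $\bar s_{l-1}\le Ch^2$, we find
$$\sum_{j<k<l}(1+\kappa h)^{-k}(-\theta_k)\le Ch\,(l-j-1).$$
This is impossible in the first case of (12). In the second case, $\theta_k\le Ch-\varepsilon|t_k-t^\circ|$, where $t^\circ$ is the endpoint of $I_h$ at which $\theta_h$ is larger. The mean of $|t_k-t^\circ|$ over $j<k<l$ is then $O(h)$, and the maximum is at most twice the mean. So all inactive nodes of $I_h$ lie within $Ch$ of $t^\circ$.

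(iii) Put $\delta=\sqrt h+\|x_h-x_*\|_\infty$. Let $G$ be a component of $I\setminus I_h$ or of $I_h\setminus I$, shortened by one cell at each end. On $G$ one of the two solutions has $c=O(h)$. The other has $\eta=0$ and $|c|\le C\delta$, and we consider this one.

By (A2), its control cannot be constantly $1$ or constantly $-1$ on a subinterval of length $C\delta$. By (9), every such subinterval contains a point with $|\sigma|\le C_0h$. By (3), two such points at distance at least $\delta$ enclose a point with $|w|\le Ch/\delta+Ch\le C\delta$. Thus either $|G|\le C\delta$, or Lipschitz continuity gives $|\theta|\le C\delta$ on all of $G$. In the latter case (12) again yields $|G|\le C\delta$. $\square$

**Theorem 4.3 (Stability).** *Let (A1)–(A4) hold, and consider an approximating sequence. If $K(\tau)>0$ or $\tau\notin\Sigma\cup B$, the variation of $u_h$ on a neighborhood of $\tau$ is bounded uniformly in $h$.*

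*In particular, if $K>0$ on $\Sigma\cup B$, then $\operatorname{Var}_T(u_h)\le C$, the control $u_*$ has a representative of bounded variation, and $u_h\to u_*$ in $L^p$ for $1\le p<\infty$.*

*Proof.* If $\tau\notin B$, then $\eta_h=0$ near $\tau$, and Lemma 4.1 applies. Let $\tau\in B$. On a cell with two active end nodes, (7) gives $u_k=u_k^c+O(h)$. By Lemma 4.2 (ii), the variation on $I_h$ is therefore bounded. Up to two cells, $V\setminus I_h$ consists of at most two intervals to which Lemma 4.1 applies. The global assertions follow from a finite covering, Helly's theorem and the weak convergence of $u_h$. $\square$

We turn to error estimates. Until the end of the proof of Theorem 4.6, we assume (A1)–(A5) and $K>0$ on $\Sigma\cup B$. Then (8) holds. Define
$$M(t)=\int_t^{t_f}(\eta_h-\eta_*)\,ds,\qquad d=|\nu_h-\nu_*|+\|M\|_\infty,\qquad\Lambda=\lambda_h-\lambda_*+g_x^\top\lambda_*Y .$$
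Both $d$ and $\|Y\|_\infty$ tend to zero by Lemma 3.2 (i).

The function $\zeta=x_h-x_*-gY$ satisfies $|\zeta'|\le C(|\zeta|+|Y|+h)$. By (8) and Gronwall's lemma, $\|\zeta\|_\infty\le C\sqrt h$. Subtracting the two adjoint systems gives
$$\begin{gathered}-\Lambda'=F_x(t,x_*,u_h)^\top\Lambda-c_x^\top M'+O(|Y|+\sqrt h),\\ \Lambda(0)=-\psi_{x_0}^\top(\nu_h-\nu_*)+O(\sqrt h),\qquad\Lambda(t_f)=\psi_{x_f}^\top(\nu_h-\nu_*)+O(\sqrt h).\end{gathered}\tag{13}$$
Gronwall's lemma for $\Lambda-c_x^\top M$ yields $\|\Lambda\|_\infty\le C(d+\sqrt h)$. Taylor expansion now shows that, uniformly on $T$,
$$c_h-c_*=(b+o(1))Y+O(\sqrt h),\qquad w_h-w_*=(R+o(1))Y+O(d+\sqrt h).\tag{14}$$

**Lemma 4.4.** *We have $\|Y\|_\infty\le C(\sqrt h+d)$. On every compact set disjoint from $\Sigma$ we have $|Y|\le C\sqrt h$.*

*Proof.* Consider a subsequence and times $\tau_h\to\tau$ such that $H=|Y(\tau_h)|$ satisfies $H/\sqrt h\to\infty$. It suffices to show that $\tau\in\Sigma$ and $H=O(d)$. We treat $Y(\tau_h)>0$. For the other sign, exchange the roles of the two solutions.

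Take the component of $\{Y>H/3\}$ that contains $\tau_h$. By (8) and $Y(0)=0$, its length tends to zero and $Y=H/3$ at both of its ends. Choose points $\alpha<\tau_h<\beta$ in it at which $Y\le2H/3$, condition (2) holds, and
$$u_h(\alpha)>u_*(\alpha),\qquad u_h(\beta)<u_*(\beta).$$
Since $|Y'|\le2$, we have $\beta-\alpha\ge H/3$. By (2) and (9),
$$\sigma_*(\alpha)\ge0\ge\sigma_*(\beta),\qquad\sigma_h(\alpha)\le C_0h,\qquad\sigma_h(\beta)\ge-C_0h .$$
In particular $\sigma_*(\tau)=0$.

If $\tau\notin B$, both $\eta_*$ and $\eta_h$ vanish on $[\alpha,\beta]$. If $\tau\in B$, then (14) gives $c_*\le-\varepsilon H$ there, so $\eta_*=0$, while $b_h\eta_h\ge0$. In both cases integration of (3) gives
$$\frac1{\beta-\alpha}\int_\alpha^\beta w_*\,dt\ge0,\qquad\frac1{\beta-\alpha}\int_\alpha^\beta w_h\,dt\le\frac{Ch}H=o(H).$$
Both means tend to $w_*(\tau)$, so $\tau\in\Sigma$. Subtracting them and using (14), we get $R(\tau)H/3\le Cd+o(H)$. Since $R(\tau)>0$, this proves $H=O(d)$. $\square$

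**Lemma 4.5.** *We have $d\le C\sqrt h$.*

*Proof.* Suppose that $d/\sqrt h\to\infty$ along a subsequence. By Lemma 4.4, the functions $Y$, $x_h-x_*$ and $\lambda_h-\lambda_*$ are $O(d)$ uniformly. Put $S=\sigma_h-\sigma_*$. Let $B_h$ be the union of the closed cells whose left node is active.

*Step 1: $S=o(d)$ uniformly on $B\cup B_h$.* Let $\tau_h\in B\cup B_h$ converge to $\tau\in B$, and put $\delta=|Y(\tau_h)|+\sqrt h$. By (14), both solutions have $c\ge-C\delta$ at $\tau_h$. By (A2) and feasibility, neither control can be constantly $1$ or constantly $-1$ on $[\tau_h-C\delta,\tau_h+C\delta]$. So each solution has a point with $|\sigma|\le C_0h$ in this interval.

Where $|\sigma|>C_0h$, (3) and (9) give $|\sigma'|\le|w|+Ch$. For both solutions we conclude that
$$|\sigma(\tau_h)|\le C_0h+C\delta\,\big(|w_*(\tau)|+o(1)\big).$$
If $w_*(\tau)\ne0$, then $\delta=O(\sqrt h)$ by Lemma 4.4. Otherwise we use $\delta=O(d)$. In either case the bound is $o(d)$.

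*Step 2: passage to the limit.* Off $B\cup B_h$ we have $|S'|\le Cd$. Together with Step 1 this gives, uniformly in $t$ and $t'$,
$$|S(t)-S(t')|\le Cd\,|t-t'|+o(d).$$
By (3), $S-bM$ is Lipschitz with constant $Cd$. Near $B$ the function $b$ is bounded away from zero, and away from $B$ the function $M$ is locally constant. Hence $M$ satisfies the same estimate as $S$.

Along a further subsequence, $M/d$ converges uniformly to a Lipschitz function $\bar M$, and $(\nu_h-\nu_*)/d\to\bar\nu$. We have $\bar M(t_f)=0$ and $|\bar\nu|+\|\bar M\|_\infty=1$. By (13), the functions $(\Lambda-c_x^\top M)/d$ are uniformly Lipschitz, so we may also assume that $\Lambda/d\to\bar\lambda$ uniformly.

Pass to the limit in (13), using the weak convergence of $u_h$ and $\|Y\|_1=o(d)$. The triple $(\bar\lambda,-\bar M',\bar\nu)$ solves (1) with $\ell=0$, and $\bar M'=0$ off $B$. In the expansion of $S$ the terms linear in $Y$ cancel, so $S=\Lambda^\top g+o(d)$. Thus $S/d\to\bar\sigma:=\bar\lambda^\top g$ uniformly.

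*Step 3: $\bar\sigma=0$ on $Z$.* Suppose that $\tau\in Z$ and $\bar\sigma(\tau)<0$. The other sign is symmetric. On a neighborhood $V$ of $\tau$ we have $\sigma_h\le\sigma_*-2\varepsilon d$. Hence $u_h=1$ on $V\cap\{\sigma_*\le\varepsilon d\}$, while $u_*=-1$ on the rest of $V$. So $Y$ is nondecreasing on $V$. For a smaller neighborhood $V'$, monotonicity and (8) give
$$\int_{V'\cap\{\sigma_*\le\varepsilon d\}}(1-u_*)\,dt\le\int_{V'}Y'\,dt\le C\sqrt h .$$
If $\sigma_*\le0$ on $V'$, the left side is a positive constant, because $\tau\in Z$. Otherwise $V'\cap\{0<\sigma_*<\varepsilon d\}$ has measure at least $d/C$, because $\sigma_*$ is Lipschitz and $\sigma_*(\tau)=0$. Both cases contradict $d/\sqrt h\to\infty$.

Now (A3) gives $\bar\nu=0$ and $\bar M=0$, contrary to the normalization. $\square$

**Theorem 4.6 (Order of convergence).** *Let (A1)–(A5) hold, and let $K>0$ on $\Sigma\cup B$. Every approximating sequence satisfies, for $1\le p<\infty$,*
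$$\|u_h-u_*\|_p\le Ch^{1/(2p)},\qquad\|x_h-x_*\|_\infty+\|\lambda_h-\lambda_*\|_\infty+|\nu_h-\nu_*|\le Ch^{1/2}.$$
*If $u_*$ jumps at a time $\tau\in(0,t_f)$ that belongs to $\Sigma\setminus B$, then also*
$$\|u_h-u_*\|_p\ge\varepsilon h^{1/(2p)},\qquad\|x_h-x_*\|_\infty\ge\varepsilon h^{1/2}.$$

Every junction of a bang arc and a singular arc that lies off $B$ and has $|u^s(\tau)|<1$ is such a jump.

*Proof.* The bounds for $x_h$, $\lambda_h$ and $\nu_h$ follow from Lemmas 4.4 and 4.5 and the estimates for $\zeta$ and $\Lambda$. Since the controls are bounded, it suffices to prove the upper bound for $p=1$, on a neighborhood $V$ of an arbitrary time $\tau$.

*Step 1: reduction.* Let $\tau\in B$. On $I\cap I_h$ we have $u_*=u_*^c$ a.e., and $u_h=u_h^c+O(h)$ outside a bounded number of cells. Moreover $|I\triangle I_h|\le C\sqrt h$. So $I\cup I_h$ contributes $O(\sqrt h)$ to the error. For every $\tau$, it remains to treat an interval $A\subset V$ on which $\eta_*=\eta_h=0$.

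If $\tau\notin\Sigma$, we use that $u_h=u_*$ wherever $|\sigma_*|>C\sqrt h$. The rest of $A$ has measure $O(\sqrt h)$, since either $|\sigma_*|\ge\varepsilon$ on $A$ or $|\sigma_*'|=|w_*|\ge\varepsilon$ on $A$.

*Step 2: singular times.* Let $\tau\in\Sigma$, and choose $V$ with $R\ge\varepsilon$. The function $D=w_h-w_*$ satisfies
$$D=O(\sqrt h),\qquad D'=R\,(u_h-u_*)+O(\sqrt h)\quad\text{on }A.\tag{15}$$
Take $u_*$ right continuous, and let $v$ be the step function with values $v_k=u_k-u_*(t_k)$. By Theorem 4.3,
$$\operatorname{Var}_T(v)\le C,\qquad \|v-(u_h-u_*)\|_1\le Ch .$$
Put $\phi_k=\sigma_*(t_k)-s_k$. Conditions (2) and (5) give $\phi_kv_k\ge0$. For nodes $j<l$ in the interior of $A$, (3) and (10) give
$$\phi_l-\phi_j=\int_{t_j}^{t_l}D\,dt+O(h)\big(t_l-t_j+|u_l-u_j|\big).\tag{16}$$

After discarding end pieces of length $O(\sqrt h)$, divide $A$ into blocks of $\lceil h^{-1/2}\rceil$ cells. Call a block *positive* if $v>0$ on it and on its adjacent blocks. Define *negative* blocks likewise, and call all others *neutral*. On a neutral block, $|v|$ is at most the variation of $v$ over this block and its neighbors. Therefore
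$$\int_{\text{neutral blocks}}|v|\,dt\le C\sqrt h .\tag{17}$$

Suppose that a positive block is followed by a negative one, with only neutral blocks between them. These fill an interval $[t_j,t_l]$ of length at least $\sqrt h$, and $v_j>0>v_l$. Thus $\phi_l-\phi_j\le0$. By (16) there is a point $\xi\in[t_j,t_l]$ with
$$D(\xi)\le Ch+C\sqrt h\,|u_l-u_j| .$$
At a passage from negative to positive, the same bound holds for $-D(\xi)$. There are $O(h^{-1/2})$ passages, and their intervals are disjoint. By Theorem 4.3, the sum of all these bounds is $O(\sqrt h)$.

The points $\xi$ cut $A$ into pieces. On each piece let $\chi=\pm1$ be the sign of its non-neutral blocks. If all blocks are neutral, (17) already suffices. Integrating piece by piece gives
$$\int_A\chi D'\,dt\le2\|D\|_\infty+C\sqrt h\le C\sqrt h .$$
On the non-neutral blocks $\chi v=|v|$. So (15) and (17) give
$$\int_A\chi D'\,dt\ge\varepsilon\int_A|u_h-u_*|\,dt-C\sqrt h .$$
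This proves the upper bound.

*Step 3: lower bounds.* Let $u_*$ have a jump of size $\Delta>0$ at $\tau\in\Sigma\setminus B$. For $|t_k-\tau|\le\sqrt h$, (6) and (11) give
$$K_k|u_k-u_{k-1}|\le|w_k|+Ch\le C\sqrt h .$$
For a small fixed $\vartheta>0$, the oscillation of $u_h$ on $[\tau-\vartheta\sqrt h,\tau+\vartheta\sqrt h]$ is therefore at most $\Delta/4$. On one half of this interval, $u_h-u_*$ has constant sign and modulus at least $\Delta/8$. This gives the lower bound in $L^p$.

Finally, $(x_h-x_*)'=g\,(u_h-u_*)+O(\sqrt h)$, and $g(\tau)\ne0$ because $K(\tau)\ne0$. Hence $x_h-x_*$ changes by at least $\varepsilon\sqrt h$ on that half. $\square$

The next result needs neither (A4) nor (A5).

**Theorem 4.7 (Divergence).** *Let (A1)–(A3) hold, and let the approximating sequence consist of local minimizers of Problem 2. Let $A\subset T\setminus B$ be a compact interval on which $K<0$. Then $|u_k|=1$ for all but a bounded number of nodes in $A$, and*
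$$\lim_{h\to0}\int_A|u_h-u_*|\,dt=\int_A(1-u_*^2)\,dt .$$

*Proof.* We use the following second order necessary condition [6, Prop. 5.48]. At a local minimizer of a smooth nonlinear program, consider a direction that annihilates the derivatives of the objective and of all active constraints. Then the Hessian of the Lagrangian is nonnegative in this direction for some Fritz John multiplier.

Suppose that the number of nodes in $A$ with $|u_k|<1$ is unbounded. Along a subsequence, $n+1$ of them lie in intervals shrinking to a point $\tau\in A$. Choose $(v_k)$, supported on these nodes and with $\sum v_k^2=1$, such that the solution of
$$y_{k+1}=y_k+hF_x(t_k,x_k,u_k)y_k+hg_kv_k,\qquad y_0=0,$$
vanishes after the last of them. This is possible because it imposes only $n$ linear conditions. We have
$$y_k=h\Big(g(\tau)\sum_{j<k}v_j+o(1)\Big).$$
Since $g(\tau)\ne0$, it follows that $\sum_jv_j\to0$.

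The direction $(y,v)$ is of the required kind. By Lemma 3.2 (i), the associated multipliers can be normalized and converge. As $y$ is supported in a shrinking interval,
$$0\le h\sum_k\lambda_{k+1}^\top\big(F_{xx}(y_k,y_k)+2v_kg_xy_k\big)=-2h^2K(\tau)\sum_{j<k}v_jv_k+o(h^2)=h^2\big(K(\tau)+o(1)\big).$$
This contradicts $K(\tau)<0$.

Where $|u_h|=1$, we have $|u_h-u_*|=1-u_hu_*$. The limit formula follows from weak convergence. $\square$

**Corollary 1.** *Let (A1)–(A4) hold. Suppose that $K>0$ a.e. on $B$ and $K\ne0$ a.e. on $\{|u_*|<1\}$. Every approximating sequence of local minimizers satisfies*
$$\lim_{h\to0}\|u_h-u_*\|_1=\int_{\{K<0\}}(1-u_*^2)\,dt .$$
*In particular, the controls converge in $L^1$ if and only if $K>0$ a.e. on $\{|u_*|<1\}$.*

*Proof.* Exhaust the relatively open sets $\{K>0\}$ and $\{K<0\}\setminus B$ by finite unions of compact intervals, and apply Theorems 4.3 and 4.7. Almost everywhere on the remaining set $|u_*|=1$. There $|u_h-u_*|=1-u_hu_*$, which tends weakly to zero. $\square$

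**Corollary 2.** *Theorems 4.3, 4.6 and 4.7 also hold for the following schemes.*

*(i) Implicit Euler, $x_{k+1}=x_k+hF(t_{k+1},x_{k+1},u_k)$, with $K$ replaced by $-K$.*

*(ii) Explicit Euler with $\frac\omega2\sum_k|x_{k+1}-x_k|^2$ added to the objective, for a fixed $\omega\in\mathbb R$, with $K$ replaced by $K+\omega|g|^2$.*

*Thus, if (A1)–(A5) hold and $g\ne0$ on $\Sigma$, scheme (ii) converges with order $1/(2p)$ for every sufficiently large $\omega$.*

*Proof.* (i) This is explicit Euler for the time reversed problem. Reversal changes the signs of $f,g,\lambda,a,b,w$ and $K$. It preserves $\sigma,P,R$ and the assumptions. For (A5), note that
$$|x(t_f)-x_*(t_f)|\le C\big(|x(0)-x_*(0)|+|Y(t_f)|+\|Y\|_2\big).$$

(ii) Add a state $x^\circ$ with $(x^\circ)'=-\omega x^\top F$ and $x^\circ(0)=0$. Add $x^\circ(t_f)+\frac\omega2(|x(t_f)|^2-|x(0)|^2)$ to $J$. This term vanishes on exact trajectories. On Euler polygons it equals $\frac\omega2\sum|x_{k+1}-x_k|^2$.

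In the coordinate $x^\circ+\frac\omega2|x|^2$ the new state is constant, so $\sigma,w,P,R$ and the assumptions are unchanged. The new adjoint is $(\lambda_*+\omega x_*,1)$, and the new control field is $(g,-\omega x^\top g)$. Inserting them into the definition of $K$ gives $K+\omega|g|^2$. $\square$

## 5. An illustration

We apply the results to the harvesting model of Clark [7], with a lower bound on the stock. All hypotheses can be checked by hand.

**Problem 3.** Let $E=(1+u)/2\in[0,1]$ be the fishing effort. Minimize $\int_0^7(\frac12-x)E\,dt$ subject to
$$x'=x(1-x)-Ex,\qquad x(0)=\tfrac12,\qquad x(7)=\tfrac34,\qquad x\ge \underline x(t):=\tfrac34+\tfrac1{20}\big(1-(t-5)^2\big).$$
The integral is treated as a second state.

Eliminating $E$ shows that the cost equals $\int_0^7(x-\frac34)^2dt$ plus a constant. Every feasible $x(t)$ lies between $\underline x(t)$ and $1/(1+e^{-t})$. Let $x_*(t)$ be the point of this interval nearest to $\frac34$. This trajectory is feasible and consists of

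- a bang arc with $u_*=-1$ on $[0,\ln3]$,
- singular arcs with $u_*=-\frac12$ on $(\ln3,4)$ and $(6,7)$,
- a boundary arc on $B=[4,6]$.

The projection inequality gives $J-J_*\ge\|x-x_*\|_2^2$. Together with
$$Y=-2\ln(x/x_*)-2\int_0^t(x-x_*)\,ds,$$
this proves (A1) and (A5). On $B$ we have $\frac34\le\underline x\le\frac45$ and $|\underline x'|\le\frac1{10}$. Hence $-\underline x^2<\underline x'<\underline x(1-\underline x)$, which is (A2).

For a triple as in (A3), the adjoint of the cost state is zero, and the other component vanishes on the singular arcs. Hence $\lambda=0$ and $\nu=0$.

Along the solution one computes
$$2\sigma=\tfrac12-x-\lambda_1x,\qquad w=-x\big(x-\tfrac34+\sigma\big),\qquad K=\tfrac12\sigma-\tfrac18 .$$
On $\Sigma$ we therefore have $x_*=\frac34$ and $R=\frac9{32}$. On $\Sigma\cap B=\{4,6\}$ we have $\underline x'\ne0$, so $u^s\ne u^c$. Thus (A4) holds, and $K=-\frac18$ on $\Sigma\cup B$.

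By Theorem 4.7, the explicit Euler minimizers of Lemma 3.2 satisfy
$$\liminf_{h\to0}\|u_h-u_*\|_1\ge\tfrac34(5-\ln3).$$
By Corollary 2 and the jump at $\ln3$, the implicit Euler minimizers satisfy
$$\varepsilon h^{1/(2p)}\le\|u_h-u_*\|_p\le Ch^{1/(2p)},\qquad1\le p<\infty .$$

## 6. Conclusion

Under (A1)–(A5), the sign of $K$ along the continuous solution separates two behaviors of Euler's method. If $K>0$ at the singular and boundary times, the discrete controls have uniformly bounded variation and converge with order $1/(2p)$. A single jump at a singular time off the state boundary makes this order exact. If $K<0$ on part of a singular arc, the discrete optimal controls converge only weakly there. Changing the direction of the scheme, or adding a quadratic term to the discrete objective, changes $K$ in a known way.

The results are restricted to one control and to equidistant grids. They do not decide the case in which $K$ vanishes on a singular arc, which includes the semilinear problems of [9]. Boundary arcs with $K\le0$, singular arcs of higher order and state constraints of higher order are not covered either.

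## Appendix A. Proof of Lemma 3.2

*Step 1: interior directions.* For $\xi\in\mathbb R^n$ and a measurable $v$ with $|v|\le1$, let $y$ solve the equation linearized along $(x_*,u_*)$,
$$y'=F_xy+g\,(v-u_*),\qquad y(0)=\xi .$$
Write $\psi'y=\psi_{x_0}y(0)+\psi_{x_f}y(t_f)$. Let $\mathcal A$ be the convex set of all $\psi'y$ for which $c+c_xy<0$ on $T$. We claim that $0\in\operatorname{int}\mathcal A$.

Otherwise there is a nonzero pair $(\nu,\mu)$ with $\mu\ge0$ and
$$\nu^\top\psi'y+\int(c+c_xy)\,d\mu\ge0\quad\text{for all }(\xi,v).$$
If $\mathcal A$ is empty, this follows by separation in $C(T)$. If not, separate $\mathcal A$ from $0$ and apply the multiplier rule for convex problems with a Slater point.

Taking $y=0$ shows that $\mu$ is supported in $B$. Define $\lambda$ by the differential equation and the terminal condition in (1), with $\ell=0$. The left side above becomes
$$(\lambda(0)^\top+\nu^\top\psi_{x_0})\xi+\int\sigma\,(v-u_*)\,dt .$$
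So $(0,\nu,\mu)$ is a multiplier, contrary to (A3).

Consequently there are $(\xi_j,v_j,y_j)$, $j=0,\dots,m$, with $c+c_xy_j<0$ on $T$, such that the points $\psi'y_j$ are the vertices of a simplex with $0$ in its interior.

*Step 2: restoring feasibility.* Let $(\xi^h,v^h)\to(x_*(0),u_*)$ in $\mathbb R^n\times L^1$, with $|v^h|\le1$. Suppose that the exact trajectories $x^h$ violate the constraints by $O(h)$. For $\alpha$ in the unit simplex and $\vartheta=Lh$, consider the initial value and control
$$\xi^h+\vartheta\sum_j\alpha_j\xi_j,\qquad v^h+\vartheta\sum_j\alpha_j(v_j-v^h).$$
The corresponding trajectory is $x^h+\vartheta\big(\sum\alpha_jy_j+o(1)\big)$, uniformly in $\alpha$. The Euler polygon for the cell averages of this control differs from it by at most $Ch$, with $C$ independent of $L$. This follows from integration by parts and Gronwall's lemma, since averaging changes the primitive of the control by at most $2h$.

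For the exact trajectory and for the polygon alike,
$$c\le Ch-\varepsilon\vartheta,\qquad\psi/\vartheta=\sum_j\alpha_j\psi'y_j+O(1/L)+o(1).$$
Fix $L$ large. Then the state constraint holds, and Brouwer's theorem gives an $\alpha$ with $\psi=0$. Thus a correction of size $O(h)$ yields a feasible point of Problem 1. Another such correction, followed by averaging, yields a feasible point of Problem 2.

*Step 3: primal convergence.* Apply Step 2 to $(x_*(0),u_*)$. This gives discrete feasible points whose states are within $O(h)$ of $x_*$. So minimizers in $\|x_h-x_*\|_\infty\le r$ exist and have cost at most $J_*+Ch$.

Every discrete feasible sequence with these two bounds has a subsequence along which $x_h$ converges uniformly and $u_h$ in the weak-star sense. Since $F$ is affine in $u$, the limit is feasible. By (A1) it equals $(x_*,u_*)$. In particular, the restriction $\|x_h-x_*\|_\infty\le r$ is eventually inactive. The minimizers are therefore local minimizers of Problem 2, and hence stationary.

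For (iii), apply Step 2 to $(x_h(0),u_h)$. The corrected pair is feasible for Problem 1 and has cost at most $J_*+Ch$. Now (A5) gives (8).

*Step 4: multipliers.* Normalize $\ell+|\nu_h|+h\sum\eta_k=1$. By (4), the $\lambda_k$ are bounded. Active nodes lie near $B$. At such a node, with $b_k>0$,
$$0\ge c_{k+1}=h(a_k+b_ku_k)+O(h^2),\qquad0\ge c_{k-1}=-h(a_k+b_ku_{k-1})+O(h^2).$$
This gives the first two inequalities in (7). By (A2), $u_k<1$ and $u_{k-1}>-1$. Hence $s_{k-1}\le0\le s_k$ by (5). On the other hand, (4) gives $s_k-s_{k-1}=-hb_k\eta_k+O(h)$. It follows that $\eta_k\le C$ and $|s_k|+|s_{k-1}|\le Ch$.

The $\lambda_h$ are therefore uniformly Lipschitz. Along a subsequence, $\lambda_h$ converges uniformly, $\eta_h$ converges in the weak-star sense, and $(\ell,\nu_h)$ converges. The limit satisfies (1), (2) and the normalization, and its $\eta$ is nonnegative and vanishes off $B$. By (A3) it is the unique normalized multiplier, which has $\ell>0$. Dividing by $\ell$ proves (i) and (ii). $\square$
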